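\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{float,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Cor}{\mathrm{Cor}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\LMC}{\mathrm{LMC}}
\newcommand{\sign}{\mathrm{sign}}

\title{Sample-Optimal Augmented Feature Boosting for Multicalibration}
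\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented feature boosting builds a multicalibrated predictor by calling a squared-error oracle on hypotheses that take the current prediction as an input. Globus-Harris and Livni Navon showed that $O(\eps^{-2})$ rounds give error $\eps$, but their sample bound depends on the whole unrolled process and is of order $\eps^{-10}$ for decision trees. We give a variant that still makes $O(\eps^{-2})$ oracle calls and rounds only once, and that learns a deterministic predictor from $O(d\eps^{-2}+\eps^{-3})$ labeled examples for any class of VC dimension $d$. This is optimal up to a constant once $d\gtrsim\log(1/\eps)$. The method also uses unlabeled examples, more by a factor $O(\log^2(d/\eps))$. The best previous oracle-efficient learner uses $\tilde O(d\eps^{-3})$ examples and $\tilde O(d\eps^{-6})$ calls to a weaker oracle. With that weaker oracle, we keep its sample bound and reduce the number of calls to $O(\eps^{-3})$. For finite classes we obtain matching upper and lower bounds, free of logarithmic losses, for multiaccuracy, multicalibration and level-set multicalibration.
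\end{abstract}

\section{Introduction}

Boosting turns a routine that fits simple models into a predictor with properties that none of the simple models has. One such property is \emph{multicalibration} \cite{hkrr}. Given a class $\cB$ of auditing functions, we ask that the residual of a predictor $f$ be nearly uncorrelated with each $b\in\cB$ on the level sets of $f$:
\[
\sum_{v}\bigl|\E[b(x)(y-f(x))\one(f(x)=v)]\bigr|\le\eps .
\]
Classical algorithms round the predictor and repair its level sets in every round \cite{hkrr,lsboost}. Tax et al.~\cite{tax} instead pass the current prediction to the next weak learner as a feature, so that $f_t(x)=a_t(x,f_{t-1}(x))$. Globus-Harris and Livni Navon \cite{gl} proved that, depending on what the updates $a_t$ can express, this yields multiaccuracy, multicalibration or level-set multicalibration, with a single rounding step at the end.

Their statistical guarantee is far from optimal. It comes from uniform convergence over all predictors that $T$ rounds can produce. If that class has pseudodimension $d_T$, error $\eps$ costs $\tilde O(d_T\eps^{-4})$ examples, because squared losses must be estimated to accuracy $\eps^2$. For depth-$\ell$ trees on $q$ features and the worst-case $T\approx\eps^{-2}$, the bound is $\tilde O(\eps^{-8}(q2^\ell+\eps^{-1})^2)$.

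Better rates are known by other methods. Noarov and Roth \cite{nr} need only $\tilde O(d\eps^{-2}+\eps^{-3})$ examples for a class of dimension $d$, but they enumerate the class or a cover of it. Okoroafor \cite{oko} replaces enumeration by an empirical risk minimization (ERM) oracle for $\cB$, at the price of $\tilde O(d\eps^{-3})$ examples and $\tilde O(d\eps^{-6})$ calls. So we ask:

\begin{center}
\textit{Can augmented feature boosting reach the optimal sample complexity in $O(\eps^{-2})$ oracle calls?}
\end{center}

We show that it can, if we change the data shown to the oracle and the rule for stopping. Each round draws a small fresh batch, of about $d+1/\eps$ examples, and records the current prediction on it. The oracle is run on all batches so far, each with the predictions recorded when it was drawn, together with some randomly labeled examples. No single iterate need be multicalibrated. We obtain a multicalibrated predictor by stopping at different rounds in different parts of the feature space.

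\subsection{Our results}

All our predictors are deterministic functions of $x$. Errors are bounded in expectation over training.

\begin{itemize}
\item With a squared-error oracle for the signed-bin augmented class of \cite{gl}, $O(d\eps^{-2}+\eps^{-3})$ labeled examples and $O(\eps^{-2})$ calls suffice (Theorem~\ref{thm:main}). Here $d$ is the VC dimension of $\cB$ itself.
\item With only an ERM oracle for $\cB$, $O(d\eps^{-3})$ labeled examples and $O(\eps^{-3})$ calls suffice (Theorem~\ref{thm:erm}).
\item For a finite class of bounded auditors and $d=\ln(2|\cB|)$, multiaccuracy, multicalibration and level-set multicalibration with $J$ auditor bins take $O(d\eps^{-2})$, $O(d\eps^{-2}+\eps^{-3})$ and $O(d\eps^{-2}+J\eps^{-3})$ examples in total (Theorem~\ref{thm:finite}).
\item The sample bounds in the first and third items are tight up to constants when $d\gtrsim\log(1/\eps)$ (Theorem~\ref{thm:lower}).
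\end{itemize}

The table compares the bounds for multicalibration. A star means that the algorithm also draws unlabeled examples, more by a factor $O(\log^2(d/\eps))$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
 & Access to $\cB$ & Examples & Oracle calls\\\hline
Globus-Harris and Livni Navon \cite{gl} & augmented oracle & $\tilde O(d_T\eps^{-4})$ & $O(\eps^{-2})$\\
Theorem~\ref{thm:main} & augmented oracle & $O(d\eps^{-2}+\eps^{-3})^*$ & $O(\eps^{-2})$\\\hline
Okoroafor \cite{oko} & ERM oracle & $\tilde O(d\eps^{-3})$ & $\tilde O(d\eps^{-6})$\\
Theorem~\ref{thm:erm} & ERM oracle & $O(d\eps^{-3})^*$ & $O(\eps^{-3})$\\\hline
Noarov and Roth \cite{nr} & enumeration & $\tilde O(d\eps^{-2}+\eps^{-3})$ & \\
Theorem~\ref{thm:finite} & enumeration & $O(d\eps^{-2}+\eps^{-3})$ & \\\hline
\end{tabular}
\end{center}

Okoroafor \cite[Theorem 1.1(b)]{oko} proves that a learner restricted to polynomially many ERM calls needs $\tilde\Omega(d\eps^{-3})$ examples when $\tilde\Omega(1/\eps)\le d\le\mathrm{poly}(1/\eps)$. In this range, Theorem~\ref{thm:main} shows that letting the oracle see the prediction saves a factor of $1/\eps$, up to logarithms.

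Our results have three limitations. They concern a modified algorithm, and say nothing new about the greedy algorithm of \cite{gl}. They require bounded auditors, whereas \cite{gl} also allows auditors with only a bounded second moment. Finally, the augmented oracle is a real assumption: optimizing jointly over an auditor and bin signs can be NP-hard even when ERM is easy \cite{oko}. Theorem~\ref{thm:erm} covers that case.

\subsection{Related works}

Collina et al.~\cite{clnr} identified $\tilde\Theta(\eps^{-3})$ as the minimax rate for polynomially many groups. Our lower bound is a variant of their staircase construction. Ghuge et al.~\cite{gms} used a joint oracle over auditors and signs for online multicalibration, and obtained error $\tilde O(n^{-1/4})$ after $n$ examples under additional assumptions on the inputs. Haimovich et al.~\cite{haim} study the convergence of augmented boosting on the training sample. Level-set multicalibration comes from \cite{hlry}.

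Several of our ingredients are borrowed. Updates are chosen by following a perturbed leader \cite{kv}, with a potential in the style of \cite{rss}. Buzaglo et al.~(2026), as reported in \cite{oko}, showed that a Gaussian perturbed leader has near-optimal regret when the inputs are i.i.d.\ from an unknown distribution and the feedback is adaptive. Lemma~\ref{lem:stable} is a statement of the same type. We prove it from scratch, by a compression argument \cite{lw}, because our objective is not linear in $b$ once the signs are optimized. Averaging the iterates of a map in place of finding its fixed point is an idea from the study of $\Phi$-regret \cite{zafs,cdlwz}. Fixing one random choice per cell of a sample-defined partition is due to Noarov and Roth \cite{nr}. They control atoms by confidence intervals, and we use shrinkage, which saves a logarithm. The random signs in Theorem~\ref{thm:erm} play the role of the Hadamard tests of \cite{oko}.

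Lemma~\ref{lem:pool} is the step that makes the number of rounds independent of $d$. It lets the oracle see a batch before the update for that batch is chosen, even though the batch is much too small to generalize by itself.

\section{Preliminaries}

Let $\cX\subseteq\R^q$ be ordered lexicographically, and let $\cD$ be a distribution on $\cX\times[0,1]$. We write $\mu(x)=\E[y\mid x]$, and $\cD(R)=\Pr[x\in R]$ for $R\subseteq\cX$. An \emph{input} is a draw from the marginal on $\cX$. We ignore questions of measurability, which do not arise for countable classes. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. The symbols $\sigma,\sigma_i$ denote uniform signs, independent of everything else, and $\clip$ is projection onto $[0,1]$.

Let $S_1,\dots,S_K$ be the partition of $[0,1]$ into intervals of equal length. Let $\bar u_k$ be the midpoint of $S_k$, and let $k(u)$ be the index of the interval containing $u$. The \emph{discretization} of $f$ is $\bar f(x)=\bar u_{k(f(x))}$.

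\begin{definition}[Calibration errors]
Let $\cB$ be a class of auditors $b:\cX\to[-1,1]$, and let $S'_1,\dots,S'_J$ partition $[-1,1]$ into nonempty intervals. The multiaccuracy, multicalibration and level-set multicalibration errors of a predictor $f$ with finite range are
\begin{align*}
\MA(f)&=\sup_{b\in\cB}\bigl|\E[b(x)(y-f(x))]\bigr|,\\
\MC(f)&=\sup_{b\in\cB}\sum_v\bigl|\E[b(x)(y-v)\one(f(x)=v)]\bigr|,\\
\LMC(f)&=\sup_{b\in\cB}\sum_{v,j}\bigl|\E[(y-v)\one(f(x)=v,\ b(x)\in S'_j)]\bigr|.
\end{align*}
\end{definition}

\begin{definition}[Tests]
A test is a function $h:\cX\times[0,1]\to[-1,1]$. On an indexed family $\cH$ of tests, define the functions
\[
\delta_{x,u}(h)=h(x,u),\qquad \Cor_f(h)=\E[h(x,f(x))(y-f(x))].
\]
The signed-bin tests of $\cB$ are $h(x,u)=b(x)\theta_{k(u)}$, indexed by $(b,\theta)\in\cB\times\{\pm1\}^K$.
\end{definition}

Since $|\bar f-f|\le 1/(2K)$, the signed-bin tests satisfy
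\begin{equation}\label{eq:disc}
\MC(\bar f)\le\sup_{h}\Cor_f(h)+\frac1{2K}.
\end{equation}

\begin{definition}[Oracles]\label{def:oracle}
Let $\cA^{\clip}$ consist of the maps $(x,u)\mapsto\clip(u+\eta\, b(x)\theta_{k(u)})$ with $\eta\in\R$, $b\in\cB$ and $\theta\in\{\pm1\}^K$. The \emph{augmented oracle} receives a finite list of positively weighted examples $(x,u,y)\in\cX\times[0,1]\times\R$. It returns the parameters of some $a\in\cA^{\clip}$ minimizing the weighted sum of $(a(x,u)-y)^2$. The \emph{ERM oracle} receives points $x_i$ and reals $w_i$, and returns some $b\in\cB$ maximizing $\sum_iw_ib(x_i)$.
\end{definition}

The augmented oracle is the exact oracle of \cite{gl} for signed bins, with one difference. We treat $u$ as an ordinary feature, so the same $x$ may occur with several values of $u$.

\section{Pooled Feature Boosting}

The algorithm has $T$ rounds with $m$ examples each, and we put $n=mT$. It may also use a \emph{pool} of $N$ unlabeled inputs, drawn once. We first describe the randomness that is added to the objective.

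\begin{definition}[Perturbation]\label{def:pert}
A perturbation of $\cH$ consists of a random subfamily $\cH_\omega\subseteq\cH$ that is closed under negation, a random function $G_\emptyset:\cH\to\R$, and a random function $\gamma_x:\cH\to\R$ for each $x\in\cX$. Only the law of $G_\emptyset$ may depend on the pool. Given the pool, these objects are independent, and $G_\emptyset(h)$ and $\gamma_x(h)$ have mean zero. For a list $A$ of inputs, let $G_A=G_\emptyset+\sum_{x\in A}\gamma_x$, with an independent term for each entry. For $\psi:\cH\to\R$, let
\[
\|\psi\|=\E_\omega\sup_{h\in\cH_\omega}\psi(h),\qquad
\Phi_A(\psi)=\E_{\omega,G_A}\sup_{h\in\cH_\omega}\,[\psi(h)+G_A(h)].
\]
These expectations are over a fresh draw of the perturbation, with the pool, $A$ and $\psi$ held fixed.
\end{definition}

We apply $\|\cdot\|$ only to functions that are linear in $h$, and on these it is a seminorm. The potential $\Phi_A$ is convex and does not depend on the order of $A$. By Jensen's inequality, $\Phi_A(\psi)\ge\|\psi\|$, and appending entries to $A$ cannot decrease $\Phi_A$.

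\begin{algorithm}[H]
\begin{algorithmic}
\STATE {\bf Input:} tests $\cH$ with a perturbation, an initial model $f_0:\cX\to[0,1]$, integers $T,m$.
\STATE Draw the pool and a sample $D_0$ of $n=mT$ labeled examples.
\STATE Let $\nu(x)$ be the number of occurrences of $x$ in $D_0$, and $\hat\mu(x)$ their mean label ($0$ if there are none).
\STATE Let $\eta=T^{-1/2}$, $Z_0=0$ and $A_0=\emptyset$.
\FOR{$t=1,\dots,T$}
\STATE Draw $m$ fresh examples $(x_i,y_i)$, $i\in I_t$, and record $u_i=f_{t-1}(x_i)$.
\STATE Let $Z_t=Z_{t-1}+\sum_{i\in I_t}(y_i-u_i)\delta_{x_i,u_i}$, and append the new inputs to $A_{t-1}$ to form $A_t$.
\STATE Draw $\omega$ and $G_{A_t}$ afresh, and let $h_t$ maximize $Z_t+G_{A_t}$ over $\cH_\omega$.
\STATE Let $\displaystyle f_t(x)=\frac{T\cdot\clip\bigl(f_{t-1}(x)+\eta h_t(x,f_{t-1}(x))\bigr)+\nu(x)\hat\mu(x)}{T+\nu(x)}$.
\ENDFOR
\STATE Partition $\cX$ into \emph{cells}: the distinct inputs of $D_0$ as singletons, and the order intervals that remain.
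\STATE Draw an independent uniform $t_U\in[T]$ for each cell $U$.
\STATE {\bf Output:} the predictor $f$ that equals $f_{t_U}$ on each cell $U$.
\end{algorithmic}
\caption{PooledBoost}
\label{alg}
\end{algorithm}

The maximum is attained for every perturbation we use. Away from the inputs of $D_0$, the update is the usual clipped additive one, and predictions are never rounded between rounds. Evaluating $f$ takes one binary search in $D_0$ and at most $T$ evaluations of tests.

\section{Analysis for Stable Perturbations}

The analysis uses three parameters of the perturbation. The important one is $\lambda$, the amount by which one fresh example with a random sign can raise the potential.

\begin{definition}[Stability]\label{def:stable}
A perturbation is $(W,\Gamma,\lambda)$-stable if the following hold.
\begin{enumerate}
\item $\E\,\Phi_\emptyset(0)\le W$.
\item $\E\|\sum_i\sigma_iw_i\delta_{x_i,u_i}\|\le\Gamma(\sum_iw_i^2)^{1/2}$ for every fixed finite list of triples $(w_i,x_i,u_i)$.
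\item Let $A=(x_1,\dots,x_l)$, with $l<2n$, be i.i.d.\ inputs independent of the pool. Let $\psi=\sum_{i\le l}w_i\delta_{x_i,u_i}$ for arbitrary random variables $w_i\in[-2,2]$ and $u_i\in[0,1]$. Let $x$ be an input independent of all of these and of the pool. Then, for arbitrary random variables $w\in[-2,2]$ and $u\in[0,1]$,
\[
\E\,\Phi_{(A,x)}(\psi+\sigma w\delta_{x,u})\le\E\,\Phi_A(\psi)+\lambda .
\]
\end{enumerate}
\end{definition}

In the third condition $\psi$ may depend on the pool. We must allow this because the pool is reused in every round.

\begin{theorem}\label{thm:general}
Run Algorithm~\ref{alg} with a $(W,\Gamma,\lambda)$-stable perturbation, and put $\rho=2W/n+4\lambda$. Then
\[
\E\|\Cor_f\|\le\rho+\frac4{\sqrt T}+2\Gamma\sqrt{\frac{11+4\rho\sqrt T}{n}} .
\]
In particular, if $\rho=O(T^{-1/2})$ and $\Gamma^2=O(m)$, then $\E\|\Cor_f\|=O(T^{-1/2})$.
\end{theorem}

We prove this through three lemmas. They involve the quantities
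\[
\bar c=\frac1T\sum_{t=1}^T\E\,\Cor_{f_{t-1}}(h_t),\qquad
V=\frac1T\sum_{t=1}^T\E_x\bigl[\nu(x)(f_t(x)-\mu(x))^2\bigr].
\]
The first lemma says that the chosen updates do nearly as well on the population as any fixed test.

\begin{lemma}[Pooling]\label{lem:pool}
$\E\bigl\|\frac1T\sum_{t=1}^T\Cor_{f_{t-1}}\bigr\|\le\rho+\bar c$.
\end{lemma}

\begin{proof}
For $i\in I_t$ let $z_i=(y_i-u_i)\delta_{x_i,u_i}$. Draw an independent example $(x_i',y_i')$, which the algorithm never sees, and define $z_i'$ from it in the same way, using $f_{t-1}$. Let $Z_t'$ be the sum of the $z_i'$ over the first $t$ rounds, and let $A_t'$ list the corresponding inputs. Given everything before round $t$, the $z_i$ and $z_i'$ with $i\in I_t$ are i.i.d.\ with mean $\Cor_{f_{t-1}}$.

Let $(A,\psi)$ be either $(A_{t-1},Z_{t-1})$ or $((A_{t-1},A'_{t-1}),\,Z'_{t-1}-Z_{t-1})$. Let $A^+$ be $A$ followed by the $2m$ inputs $x_i,x_i'$ with $i\in I_t$. For either choice of sign,
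\begin{align}
\E\,\Phi_{A^+}\Bigl(\psi\pm\sum_{i\in I_t}(z_i-z_i')\Bigr)
&=\E\,\Phi_{A^+}\Bigl(\psi+\sum_{i\in I_t}\sigma_i(z_i-z_i')\Bigr)\nonumber\\
&\le\E\,\Phi_{A^+}\Bigl(\psi+2\sum_{i\in I_t}\sigma_iz_i\Bigr)
\le\E\,\Phi_A(\psi)+2m\lambda.\label{eq:step}
\end{align}
The equality holds because exchanging an example with its copy leaves $\Phi_{A^+}$ unchanged. The first inequality uses convexity and the same symmetry. The second applies stability to the $2m$ new inputs one at a time, with $w=0$ for the copies.

Since $h_t$ is a maximizer, for the perturbation drawn in round $t$ we have
\[
\sup_{\cH_\omega}(Z_t+G_{A_t})\le\sup_{\cH_\omega}\bigl(Z_t-m\Cor_{f_{t-1}}+G_{A_t}\bigr)+m\Cor_{f_{t-1}}(h_t).
\]
Take expectations. In the first term on the right, Jensen's inequality lets us replace $m\Cor_{f_{t-1}}$ by $\sum_{i\in I_t}z_i'$ and then append the inputs $x_i'$ to $A_t$. The first case of \eqref{eq:step} now gives
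\[
\E\,\Phi_{A_t}(Z_t)\le\E\,\Phi_{A_{t-1}}(Z_{t-1})+2m\lambda+m\,\E\,\Cor_{f_{t-1}}(h_t).
\]
Summing over $t$ yields $\E\|Z_T\|\le W+2n\lambda+n\bar c$. Summing the second case of \eqref{eq:step} yields $\E\|Z_T'-Z_T\|\le W+2n\lambda$. Hence $\E\|Z_T'\|\le n(\rho+\bar c)$. Given the entire run of the algorithm, $Z_T'$ has mean $m\sum_t\Cor_{f_{t-1}}$. One more application of Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}[Squared error]\label{lem:loss}
$2\sqrt T\,\bar c+\E V\le 9/4$.
\end{lemma}

\begin{proof}
The square is convex, and clipping does not increase the distance to $\mu(x)$. So at every $x$, writing $h_t$ for $h_t(x,f_{t-1}(x))$,
\[
\Bigl(1+\frac\nu T\Bigr)(f_t-\mu)^2\le(f_{t-1}-\mu)^2-2\eta h_t\cdot(\mu-f_{t-1})+\eta^2+\frac\nu T(\hat\mu-\mu)^2 .
\]
Integrate over $x$ and sum over $t$. The squared errors telescope, and we obtain
\[
2\eta\sum_t\Cor_{f_{t-1}}(h_t)+V\le 1+\eta^2T+\E_x[\nu(\hat\mu-\mu)^2].
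\]
Given the inputs of $D_0$, the last term has expectation at most $1/4$, because labels have conditional variance at most $1/4$. Now substitute $\eta=T^{-1/2}$.
\end{proof}

\begin{lemma}[Stopping by cells]\label{lem:cells}
$\E\bigl\|\Cor_f-\frac1T\sum_{t=1}^T\Cor_{f_t}\bigr\|\le2\Gamma\sqrt{(6+2\E V)/n}$.
\end{lemma}

\begin{proof}
Condition on everything except the $t_U$. For each cell of mass $p_U>0$, independently draw an input $x_U$ conditioned on lying in $U$. Put $u_U=f_{t_U}(x_U)$ and $w_U=p_U(\mu(x_U)-u_U)$. The sum $\sum_Uw_U\delta_{x_U,u_U}$ has independent terms. Its mean given the $t_U$ is $\Cor_f$, and its overall mean is $\frac1T\sum_t\Cor_{f_t}$. By Jensen's inequality and symmetrization, the quantity in the lemma is at most
\[
2\,\E\Bigl\|\sum_U\sigma_Uw_U\delta_{x_U,u_U}\Bigr\|\le2\Gamma\Bigl(\E\sum_Uw_U^2\Bigr)^{1/2}.
\]

For the interval cells we use $w_U^2\le p_U^2$. The expected sum of these squared masses is the probability that two fresh inputs fall in the same interval cell. Sort the two inputs together with those of $D_0$, breaking ties at random. On this event the two are adjacent, which by exchangeability has probability $2/(n+2)$.

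For a singleton cell $\{x\}$ of mass $p_x$ we use
\[
p_x^2\le\frac{2\nu(x)}np_x+p_x^2\one(\nu(x)<np_x/2).
\]
The first term contributes at most $2\E V/n$ to $\E\sum_Uw_U^2$. By Chebyshev's inequality, $\Pr[\nu(x)<np_x/2]\le4/(np_x)$. So the second term, summed over all atoms of the marginal, contributes at most $4/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Lemma~\ref{lem:loss} gives $\bar c\le9/(8\sqrt T)$. Lemma~\ref{lem:pool} gives $\bar c\ge-\rho$, so Lemma~\ref{lem:loss} also gives $\E V\le9/4+2\rho\sqrt T$. Replacing $f_0,\dots,f_{T-1}$ by $f_1,\dots,f_T$ in Lemma~\ref{lem:pool} costs at most $2/T$. Adding the bound of Lemma~\ref{lem:cells} proves the theorem.
\end{proof}

\section{A Stable Perturbation for Additive Factorized Classes}\label{sec:laplace}

In this section $\cB\subseteq\{\pm1\}^{\cX}$ has VC dimension at most $d$, where $1\le d\le n$ and $n\ge2$, and $\cH$ is its family of signed-bin tests. The pool has size $N=\lceil n(2+\ln^2n)\rceil$. We need a perturbation that can be handed to the oracle as additional examples.

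\begin{definition}[Laplace perturbation]\label{def:laplace}
In each draw, declare every pool entry \emph{active} independently with probability $n/N$. Let $Q$ consist of $A$ and the active entries, and let
\[
G_A(b,\theta)=\sum_{z\in Q}\xi_z\,b(z)+\beta\sum_{k=1}^K\Xi_k\theta_k,
\]
where the $\xi_z$ and $\Xi_k$ are independent with density $\frac12e^{-|t|}$. There are two versions.
\begin{itemize}
\item \emph{Optimized signs:} $\cH_\omega=\cH$ and $\beta=\sqrt{n/K}$. We put $K'=K$.
\item \emph{Random signs,} for $\cB=-\cB$: $\omega$ is uniform on $\{\pm1\}^K$, $\cH_\omega=\cB\times\{\omega\}$ and $\beta=0$. We put $K'=0$.
\end{itemize}
\end{definition}

Let $A$, $\psi$ and $x$ be as in Definition~\ref{def:stable}, and draw the perturbation. Let $F(b)$ be the maximum of $(\psi+G_A)(b,\theta)$ over the allowed $\theta$. This depends only on the values of $b$ on $Q$. The \emph{margin} at a point $z\in\cX$ is
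\[
\Delta(z)=\frac12\Bigl|\max_{b(z)=1}F(b)-\max_{b(z)=-1}F(b)\Bigr|\in[0,\infty],
\]
where an empty maximum is $-\infty$. A new example at $z$ can change the maximizer only if its weight is at least $\Delta(z)$ in absolute value. So we must show that fresh inputs rarely have small margin.

\begin{lemma}[Small margins are rare]\label{lem:margin}
$\E\,e^{-\Delta(x)}=O(\sqrt{d/n})$.
\end{lemma}

\begin{proof}
Choose one representative in $\cB$ for each labeling of $Q$ that $\cB$ realizes, in a way that depends only on $Q$. Let $\hat b$ be a representative that maximizes $F$. For an integer $j\ge1$, let $R_j=\{z\in\cX:\Delta(z)\le j\}$. Equivalently, $R_j$ is the set of points at which $\hat b$ disagrees with some $b$ satisfying $F(b)\ge F(\hat b)-2j$. Let $Q_j$ consist of the entries of $Q$ that lie in $R_j$.

\paragraph{Margins on the sample.}
Fix an entry $z$ of $A$ or of the pool. Delete the term $\xi_zb(z)$ from $F$ if it is present, and let $g_z$ be half of the resulting difference $\max_{b(z)=-1}F-\max_{b(z)=1}F$. Then $g_z$ is independent of $\xi_z$ and of whether $z$ is active. If $z\in Q$, then $\Delta(z)=|\xi_z-g_z|$, and almost surely $\hat b(z)=\sign(\xi_z-g_z)$. A Laplace variable satisfies $\E[\xi\,\sign(\xi-g)]=(1+|g|)e^{-|g|}\ge e^{-|g|}$, where both sides are zero for infinite $g$. Since $\E|Q|\le3n$, Fact~\ref{fact:vc} gives
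\begin{equation}\label{eq:in}
\E\sum_{z\in Q}e^{-|g_z|}\le\E\sum_{z\in Q}\xi_z\hat b(z)\le\E\sup_{b\in\cB}\sum_{z\in Q}\xi_zb(z)\le C\sqrt{nd}.
\end{equation}
We draw two consequences. First, $\Pr[|\xi-g|\le j]\le e^{j-|g|}$, so
\begin{equation}\label{eq:count}
\E|Q_j|\le Ce^j\sqrt{nd}.
\end{equation}
Second, a pool entry is active with probability $n/N$ independently of $g_z$, and an inactive entry has $\Delta(z)=|g_z|$. Therefore
\begin{equation}\label{eq:inactive}
\E\sum_{z\text{ inactive}}e^{-\Delta(z)}\le CN\sqrt{d/n}.
\end{equation}

We cannot yet treat the inactive entries as a test set, because $\psi$ may depend on them. We show next that $R_j$ has a short approximate description.

\paragraph{Describing the region.}
Call the draw \emph{good} if at most $3n/2$ entries are active and $|\xi_z|\le n$ for all $z\in Q$. By Chebyshev's inequality and a union bound, this fails with probability at most $4/n+3ne^{-n}\le C/n$. In a good draw $|Q|\le4n$, and the number $N'$ of inactive entries is at least $N/4$.

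Fix $j$, consider a good draw, and let $s=|Q_j|$. Every $b$ with $F(b)\ge F(\hat b)-2j$ agrees with $\hat b$ on $Q\setminus Q_j$. For any $b$ that agrees with $\hat b$ there,
\begin{equation}\label{eq:incr}
F(b)-F(\hat b)=\sum_{z\in Q_j}\xi_z(b-\hat b)(z)+\sum_k\Bigl(\Bigl|c_k+\sum_{i:\,x_i\in Q_j,\ u_i\in S_k}w_i(b-\hat b)(x_i)\Bigr|-|c_k|\Bigr).
\end{equation}
With optimized signs, this holds with $c_k=\beta\Xi_k+\sum_{i:u_i\in S_k}w_i\hat b(x_i)$. The inner sums in \eqref{eq:incr} are at most $4s$ in absolute value, so we may clip $c_k$ to $[-4s,4s]$ without changing the expression. With random signs, \eqref{eq:incr} holds with $c_k=4s\omega_k$.

At most $s$ bins contribute to \eqref{eq:incr}. It therefore involves at most $3s$ real parameters $\xi_z,w_i,c_k$, each at most $16n$ in absolute value, and it is $2$-Lipschitz in each. Round the parameters, if there are any, to multiples of $1/(6s)$. The resulting function $\tilde F(b)$ is within $1$ of \eqref{eq:incr}. Let $R$ be the set of points at which $\hat b$ disagrees with some $b\in\cB$ that equals $\hat b$ on $Q\setminus Q_j$ and has $\tilde F(b)\ge-2j-1$. Then
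\[
R_j\subseteq R\subseteq R_{j+1}.
\]
Given $Q$, $j$ and $s$, the set $R$ is determined by the following data:
\begin{itemize}
\item the labeling of $Q$ by $\hat b$, with at most $(|Q|+1)^d$ choices by Sauer's lemma;
\item the sublist $Q_j$, with at most $|Q|^s$ choices;
\item the grouping into bins of the entries of $Q_j$ that come from $A$, with at most $s^s$ choices;
\item the rounded parameters, with at most $(Cn^2)^{3s}$ choices.
\end{itemize}
So $R$ belongs to a family $\cR_s$ that depends only on $Q$, $j$ and $s$, and $\ln|\cR_s|\le C(s+d)\ln n$ when $|Q|\le4n$.

\paragraph{Passing to the population.}
Condition on which entries are active and on the points of $Q$. The inactive entries are then i.i.d.\ inputs. Let $\#(R)$ be the number of them in $R$. For fixed $R$ we have $\E\exp(\frac{N'}2\cD(R)-\#(R))\le1$, because $1-(1-e^{-1})p\le e^{-p/2}$ for $p\in[0,1]$. Hence the variable
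\[
Y=\max_{0\le s\le|Q|}\ \max_{R\in\cR_s}\Bigl[\frac{N'}2\cD(R)-\#(R)-\ln\bigl((|Q|+1)|\cR_s|\bigr)\Bigr]
\]
satisfies $\E Y_+\le\E e^Y\le1$. In a good draw, the set $R$ constructed above gives
\[
\frac N8\cD(R_j)\le\#(R_{j+1})+C(|Q_j|+d)\ln n+Y_+ .
\]
Taking expectations, and using \eqref{eq:count} and $d\le n$,
\begin{equation}\label{eq:pop}
\E\,\cD(R_j)\le\frac Cn+\frac CN\Bigl(\E\,\#(R_{j+1})+e^j\sqrt{nd}\,\ln n\Bigr).
\end{equation}
Let $j_0=\lceil\ln n\rceil$. For every $\Delta\ge0$,
\[
e^{-\Delta}\le\frac1n+\sum_{j=1}^{j_0}e^{1-j}\one(\Delta\le j),\qquad
\sum_{j\ge1}e^{-j}\one(\Delta\le j+1)\le5e^{-\Delta}.
\]
Apply the first inequality at $x$, insert \eqref{eq:pop}, and apply the second inequality at the inactive entries. With \eqref{eq:inactive} this gives
\[
\E\,e^{-\Delta(x)}\le C\Bigl(\frac1n+\sqrt{\frac dn}+\frac{\sqrt{nd}\,\ln^2n}N\Bigr)=O\Bigl(\sqrt{\frac dn}\Bigr).\qedhere
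\]
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
The Laplace perturbation is $(W,\Gamma,\lambda)$-stable with
\[
W=O\bigl(\sqrt{n(d+K')}\bigr),\qquad\Gamma=O\bigl(\sqrt{d+K'}\bigr),\qquad\lambda=O\bigl(\sqrt{(d+K')/n}\bigr).
\]
\end{lemma}

\begin{proof}
Fact~\ref{fact:vc} gives $W\le C\sqrt{nd}+\beta K$. For fixed $\theta$, it also bounds the mean of $\sup_b\sum_i\sigma_iw_i\theta_{k(u_i)}b(x_i)$ by $C\sqrt d\|w\|_2$. This settles $\Gamma$ for random signs. For optimized signs, the maximum over $\theta$ adds at most $\sqrt{2K\ln2}\,\|w\|_2$ by Fact~\ref{fact:max}.

To bound $\lambda$, let $k=k(u)$. We first replace the new term $\sigma wb(x)\theta_k$ by $\sigma wb(x)$. With random signs, this does not change its distribution. With optimized signs, let $M_+$ and $M_-$ be the maxima of $\psi+G_{(A,x)}$ over tests with $\theta_k=1$ and $\theta_k=-1$. If $|M_+-M_-|>4$, neither term changes which value of $\theta_k$ wins, so the two maxima have the same average over $\sigma$. Otherwise the replacement lowers that average by at most $2$. Now $M_+-M_-$ is $2\beta\Xi_k$ plus a quantity independent of $\Xi_k$, so the second case has probability at most $2/\beta$. The replacement therefore costs at most $4\sqrt{K/n}$.

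What remains is to add the term $\zeta b(x)$ to $F$, where $\zeta=\xi_x+\sigma w$ is conditionally symmetric. Averaging over the sign of $\zeta$, the maximum of $F$ rises by exactly $(|\zeta|-\Delta(x))_+$. Since $|\xi_x|$ is a standard exponential variable, the conditional expectation of this rise is at most
\[
\E_{\xi_x}(|\xi_x|+2-\Delta(x))_+\le e^{2-\Delta(x)}.
\]
Lemma~\ref{lem:margin} completes the proof.
\end{proof}

\begin{lemma}[Implementation]\label{lem:oracle}
Suppose a known point $x_\star$ has $b(x_\star)=1$ for all $b\in\cB$. With optimized signs, $h_t$ can be found by two calls to the augmented oracle.
\end{lemma}

\begin{proof}
For each $s\in\{\pm1\}$ we maximize over the tests with $\theta_1=s$, and we keep the better result. For these tests, $b(z)=s\,h(z,\bar u_1)$ and $\theta_k=h(x_\star,\bar u_k)$. So the objective has the form $\sum_lw_lh(x_l,u_l)$ for an explicit list, in which we may take each $u_l$ to be a midpoint.

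Submit the examples $(x_l,u_l,u_l+w_l)$ with weight $1$, and the example $(x_\star,\bar u_1,\bar u_1+\frac s{4K})$ with weight $\Lambda>16K^2\sum_l(1+|w_l|)^2$. Some member of $\cA^{\clip}$ fits the last example exactly, so the minimizer misses it by less than $\frac1{4K}$. After negating both $\eta$ and $\theta$ if necessary, the minimizer therefore has $0<\eta<\frac1{2K}$ and $\theta_1=s$.

For this $\eta$, no test is clipped at a midpoint. Since $h^2=1$, the loss of any test with $\theta_1=s$ is a common constant minus $2\eta\sum_lw_lh(x_l,u_l)$. Hence the returned test is the required maximizer.
\end{proof}

\section{Access to the Class $\cB$ and Calibration Guarantees}

Throughout this section $\eps\in(0,1/2)$ and $K=\lceil1/\eps\rceil$. We write $\bar f$ for the discretization of the output of Algorithm~\ref{alg}.

\subsection{When the oracle sees the prediction, we get the optimal rate}

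\begin{theorem}\label{thm:main}
Let $\cB\subseteq\{\pm1\}^\cX$ have VC dimension at most $d$, where $d\ge1$. For every $\cD$ and $f_0$, Algorithm~\ref{alg} with optimized signs achieves $\E\,\MC(\bar f)\le\eps$ using
\[
O\Bigl(\frac d{\eps^2}+\frac1{\eps^3}\Bigr)
\]
labeled examples, $O(\log^2(d/\eps))$ times as many unlabeled examples, and $O(\eps^{-2})$ calls to the augmented oracle. The remaining work is polynomial in $d$, $q$ and $1/\eps$, counting each evaluation of an auditor as one step.
\end{theorem}

\begin{proof}
Fix any $x_\star\in\cX$ and replace each $b$ by $b(x_\star)b$. This changes neither $\MC$ nor $\cA^{\clip}$. The new class lies in $\cB\cup-\cB$, so its VC dimension is at most $2d+1$. Take $m=d+K$ and $T\ge3$. By Lemma~\ref{lem:stable}, $\rho=O(T^{-1/2})$ and $\Gamma^2=O(m)$. Theorem~\ref{thm:general} then gives $\E\sup_h\Cor_f(h)=O(T^{-1/2})$, which is at most $\eps/2$ for $T=\lceil C\eps^{-2}\rceil$. The error bound follows from \eqref{eq:disc}. The algorithm uses $2mT$ labeled examples, $N$ unlabeled examples and, by Lemma~\ref{lem:oracle}, $2T$ oracle calls.
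\end{proof}

\begin{corollary}[Decision trees]
For axis-aligned trees of depth $\ell\ge1$ on $[0,1]^q$ with leaf values in $[-1,1]$, expected multicalibration error $\eps$ is achieved with $O(2^\ell\log(q2^\ell)\,\eps^{-2}+\eps^{-3})$ labeled examples and $O(\eps^{-2})$ calls to the augmented oracle for trees with leaves $\pm1$. Unlabeled examples are as in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The error on an auditor is convex in its leaf values, so it suffices to treat leaves $\pm1$. These trees label $s$ points in at most $(2q(s+1))^{2^\ell}$ ways, so their VC dimension is $O(2^\ell\log(q2^\ell))$.
\end{proof}

\begin{remark}[Accuracy of the initial model]
Unlike the greedy algorithm, Algorithm~\ref{alg} does not decrease the squared error $L$ in every round. To protect $f_0$, add to $\cB$ the thresholds $2\cdot\one(f_0(x)\ge s)-1$ for $s\in[0,1]$. The VC dimension remains $O(d)$, and these auditors can be optimized over directly. They include the constant $1$ and average to $2f_0-1$. Hence $L(\bar f)-L(f_0)\le2\E[(f_0-\bar f)(y-\bar f)]\le2\,\MC(\bar f)$.
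\end{remark}

\subsection{When the oracle sees only the features, $O(\eps^{-3})$ calls suffice}

An ERM oracle cannot choose the signs, so we draw them at random in each round. The leader for any sign vector can be computed from the pooled data when it is needed. We therefore do not have to maintain one learner per sign vector.

\begin{theorem}\label{thm:erm}
Let $\cB$ be as in Theorem~\ref{thm:main}. Algorithm~\ref{alg} with random signs achieves $\E\,\MC(\bar f)\le\eps$ using $O(d\eps^{-3})$ labeled examples, $O(\log^2(d/\eps))$ times as many unlabeled examples, and $O(\eps^{-3})$ calls to the ERM oracle.
\end{theorem}

\begin{proof}
Replace $\cB$ by $\cB\cup-\cB$. For fixed $\omega$ the objective is linear in $b$, so two ERM calls find $h_t$. Take $m=d$ and $T\ge3$. Lemma~\ref{lem:stable} and Theorem~\ref{thm:general} give $\E\|\Cor_f\|=O(T^{-1/2})$.

Let $r_k(b)=\E[b(x)(y-f(x))\one(f(x)\in S_k)]$. By the Cauchy--Schwarz inequality and Fact~\ref{fact:khin}, every $b$ satisfies
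\[
\|r(b)\|_1\le\sqrt K\,\|r(b)\|_2\le\sqrt{3K}\,\E_\omega|\langle\omega,r(b)\rangle|\le\sqrt{3K}\,\|\Cor_f\|.
\]
Thus $\E\sup_h\Cor_f(h)=O(\sqrt{K/T})$. Take $T=\lceil CK\eps^{-2}\rceil$ and apply \eqref{eq:disc}.
\end{proof}

\subsection{When $\cB$ is finite, we get the whole hierarchy without logarithmic losses}

\begin{theorem}\label{thm:finite}
Let $\cH$ be a finite family of at least two tests, closed under negation. With $O(\eps^{-2})$ rounds, $O(\eps^{-2}\ln|\cH|)$ examples and no pool, Algorithm~\ref{alg} achieves $\E\max_h\Cor_f(h)\le\eps/2$. Consequently, for a finite class $\cB$ of auditors with values in $[-1,1]$ and $d=\ln(2|\cB|)$, the expectation of $\MA(\bar f)$, $\MC(\bar f)$ or $\LMC(\bar f)$ can be made at most $\eps$ with, respectively,
\[
O(d\eps^{-2}),\qquad O(d\eps^{-2}+\eps^{-3}),\qquad O(d\eps^{-2}+J\eps^{-3})
\]
examples.
\end{theorem}

\begin{proof}
Take $\cH_\omega=\cH$ and $\gamma_x=0$. Let the $G_\emptyset(h)$ be independent centered Gumbel variables of scale $\beta=\sqrt T$. Then $\Phi_A(\psi)=\beta\ln\sum_he^{\psi(h)/\beta}$, so $W=\beta\ln|\cH|$. Jensen's inequality gives $\lambda\le\beta\ln\cosh(2/\beta)\le2/\beta$, and Fact~\ref{fact:max} gives $\Gamma=\sqrt{2\ln|\cH|}$. With $m=\lceil\ln|\cH|\rceil$ we have $\rho\le10/\sqrt T$, and Theorem~\ref{thm:general} proves the first claim.

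For the consequences, use the tests $\pm b(x)$, the signed-bin tests, and the tests $\sum_j\theta_{k(u),j}\one(b(x)\in S_j')$ with $\theta\in\{\pm1\}^{K\times J}$. These families have sizes $2|\cB|$, $2^K|\cB|$ and $2^{KJ}|\cB|$. In each case discretization adds at most $1/(2K)$, as in \eqref{eq:disc}.
\end{proof}

\begin{remark}
Here $h_t$ is drawn with probability proportional to $e^{Z_t(h)/\beta}$. As in \cite{nr}, this distribution factors over the signs once $b$ is fixed. It can therefore be sampled in time polynomial in $|\cB|$, $J$ and $1/\eps$.
\end{remark}

\section{Necessity of the Sample Sizes}

\begin{theorem}\label{thm:lower}
Let $\eps\le1/225$, $J\ge2$ and $d\ge C\log(1/\eps)$. Consider a learner that outputs a deterministic predictor with expected error at most $\eps$, for every distribution and every class of at most $2^d$ auditors. Even if it knows the marginal on $\cX$, it needs $\Omega(d\eps^{-2})$ labeled examples for $\MA$, $\Omega(d\eps^{-2}+\eps^{-3})$ for $\MC$, and $\Omega(d\eps^{-2}+J\eps^{-3})$ for $\LMC$. For $\MA$ and $\MC$ the hard classes are $\pm1$-valued.
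\end{theorem}

\begin{proof}
We start with Assouad's argument. Let $x$ be uniform on $P$ points. Let $y$ be Bernoulli with mean $\mu(x)=\mu_0(x)+\alpha\tau_x\in[\frac14,\frac34]$, where the $\tau_x$ are independent uniform bits. Flipping one bit changes the law of $n$ examples by at most $16n\alpha^2/(3P)$ in relative entropy. If $n\le3P/(32\alpha^2)$, Pinsker's inequality shows that every guess of $\tau_x$ is wrong with probability at least $1/4$. A prediction at distance less than $\alpha/2$ from $\mu(x)$ determines $\tau_x$, so
\begin{equation}\label{eq:assouad}
\E\min(|f(x)-\mu(x)|,\alpha)\ge\alpha/8 .
\end{equation}

\paragraph{The dimension term.}
Take $P=d$, $\mu_0=1/2$, $\alpha=9\eps$ and $\cB=\{\pm1\}^P$. All three errors are at least $\E_x|f(x)-\mu(x)|$. By \eqref{eq:assouad}, $\Omega(d\eps^{-2})$ examples are needed.

\paragraph{The calibration term.}
Let $J'=1$ for $\MC$ and $J'=\lfloor J/2\rfloor$ for $\LMC$. Let $M=\lfloor1/(225\eps)\rfloor$ and $\alpha=1/(4M)$. The domain is $[J']\times[M]$, and $\mu_0(a,i)=\frac14+(2i-1)\alpha$. For fixed $a$, the means $\mu(a,i)$ are at least $\alpha$ apart.

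Let $s$ range over a four-wise independent family in $\{\pm1\}^M$ of size $O(M^4)\le2^d$. For $\MC$, put $b_s(a,i)=s_i$. For $\LMC$, assign a different bin to each pair in $[J']\times\{\pm1\}$, and let $b_s(a,i)$ lie in the bin of $(a,s_i)$. Given $f$, let $e_{a,v}(i)=(v-\mu(a,i))\one(f(a,i)=v)$. In both cases the error on $b_s$ is at least $\frac1{J'M}\sum_{a,v}|\langle s,e_{a,v}\rangle|$. Averaging over $s$ and using Fact~\ref{fact:khin}, the error of $f$ is at least
\[
\frac1{\sqrt3\,J'M}\sum_{a,v}\|e_{a,v}\|_2 .
\]
If $f(a,\cdot)$ takes the value $v$ at $l\ge2$ points, then some entry of $e_{a,v}$ has absolute value at least $(l-1)\alpha/2\ge l\alpha/4$. So for every $l$, including $l=1$, we have $\|e_{a,v}\|_2\ge\frac14\sum_i\min(|e_{a,v}(i)|,\alpha)$. If $n\le\frac32J'M^3$, then \eqref{eq:assouad} shows that the expected error is at least $\alpha/(32\sqrt3)>\eps$. Hence $\Omega(J'\eps^{-3})$ examples are needed.

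The larger of the two lower bounds is at least half their sum, which proves the theorem.
\end{proof}

\appendix
\section{Standard Facts Used in the Proofs}

\begin{fact}\label{fact:vc}
If $\cB\subseteq\{\pm1\}^\cX$ has VC dimension at most $d$, where $d\ge1$, then for all fixed points $x_i$ and reals $w_i$,
\[
\E\sup_{b\in\cB}\sum_i\sigma_iw_ib(x_i)\le C\sqrt d\,\|w\|_2 .
\]
\end{fact}

This is Dudley's inequality combined with the covering bound for VC classes \cite[Theorems 8.1.3 and 8.3.18]{ver}, applied to the measure that gives $x_i$ mass $w_i^2/\|w\|_2^2$. It extends to independent symmetric coefficients by conditioning on their absolute values.

\begin{fact}\label{fact:max}
Let $Y_1,\dots,Y_P$ be functions of independent signs, and suppose that flipping the $i$th sign changes each $Y_p$ by at most $2|w_i|$. Then $\E\max_pY_p\le\max_p\E Y_p+\sqrt{2\ln P}\,\|w\|_2$.
\end{fact}

This follows by summing the bounded differences estimate $\E e^{t(Y_p-\E Y_p)}\le e^{t^2\|w\|_2^2/2}$ over $p$ and optimizing $t$.

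\begin{fact}\label{fact:khin}
If $s$ is a vector of four-wise independent uniform signs, then $\E|\langle s,r\rangle|\ge\|r\|_2/\sqrt3$ for every fixed vector $r$.
\end{fact}

Indeed, $S=\langle s,r\rangle$ has $\E S^2=\|r\|_2^2$ and $\E S^4\le3\|r\|_2^4$, and H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}$.

\end{document}
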